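\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\bf Regular steering controls for a string with persistent memory:
a proof by travelling waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandolfi and Triulzi proved that a string of length $\pi$ with a memory kernel
of class $H^2$ can be steered from rest to any target in $H^1_0\times L^2$, in
any time $T>2\pi$, by a Dirichlet control of class $H^1_0(0,T)$ acting at one
end.

We give a short self-contained proof, which needs only a kernel of class $H^1$.
It rests on an explicit travelling wave and on the invariance of the equation
under translations in space.
\end{abstract}

\section{Introduction}

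Consider a viscoelastic string, initially at rest and controlled at its left
end:
\begin{equation}\label{eq:system}
\begin{cases}
w_{tt}(x,t)=w_{xx}(x,t)+\int_0^tM(t-s)w_{xx}(x,s)\dd s\,,
   & 0<x<\pi\,,\ 0<t<T\,,\\
w(0,t)=f(t)\,,\quad w(\pi,t)=0\,,\\
w(x,0)=0\,,\quad w_t(x,0)=0\,.
\end{cases}
\end{equation}
All functions are real valued. A control $f$ \emph{steers} the system to the
target $(\xi,\eta)$ when $w(T)=\xi$ and $w_t(T)=\eta$. For $M\in H^2(0,T)$ and
$T>2\pi$, square integrable controls reach every target in
$L^2(0,\pi)\times H^{-1}(0,\pi)$, see~\cite{Book}. The subject of this note is
the corresponding statement for regular targets.

\begin{theorem}\label{thm:main}
Let $T>2\pi$ and $M\in H^1(0,T)$. For every
$(\xi,\eta)\in H^1_0(0,\pi)\times L^2(0,\pi)$ there is a control
$f\in H^1_0(0,T)$ which steers system~\eqref{eq:system} to $(\xi,\eta)$.
\end{theorem}

For $M\in H^2(0,T)$ this is the theorem of Pandolfi and Triulzi~\cite{PT}.
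We prove it in Section~\ref{sec:proof}.

Some comments on earlier work are in order. For systems without memory, regular
controls for regular data are constructed in~\cite{EZ}. The proof in~\cite{PT}
solves a moment problem. It needs asymptotic estimates of the modes, a
perturbation theorem for Riesz sequences, a regularity lemma for nonharmonic
series and a bootstrap. A later proof~\cite{Smooth}, valid in several space
dimensions, starts from the $L^2$ controllability of the system with memory and
from~\cite{EZ}, and again differentiates a nonharmonic series. The proof below
is specific to the string, but it uses none of these tools and no previous
controllability result.

Its general plan is known: first show that the reachable space is closed with
finite codimension, then that its annihilator is trivial. For equations with
memory see~\cite{Kim,Cosine}. In particular, \cite{Cosine} shows that a nonzero
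annihilator would be infinite dimensional, by proving that its elements are
smooth and applying the Laplacian to them. We \emph{translate} these elements
instead, and this requires no smoothness. The independence of the translates of
a compactly supported distribution is a standard fact, familiar as a way to rule
out compactly supported eigenfunctions. Our travelling wave is the classical
solution of the signalling problem of viscoelasticity, usually written with the
Laplace transform (see~\cite{Pruss}). D'Alembert's formula was already applied to
the control of a viscoelastic string by Leugering; for this we rely on the
account in~\cite[Sect.~5.1]{Survey}. Finally, taking as the control the trace of
a solution on a larger domain is an idea of Russell~\cite{Russell}.

\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $(k*p)(t)=\int_0^tk(t-s)p(s)\dd s$ and $\M p=M*p$. As in~\cite{PT}, the
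solution of~\eqref{eq:system} is the function whose coefficients
$w_n(t)=\int_0^\pi w(x,t)\sin nx\dd x$, $n\ge1$, solve
\begin{equation}\label{eq:modes}
w_n''=(I+\M)(nf-n^2w_n)\,,\qquad w_n(0)=w_n'(0)=0\,.
\end{equation}
Integrated twice, this is a Volterra equation of the second kind, so it has
exactly one solution.

It is convenient to drop the boundary conditions and to let the length $L$ of
the string vary. We put
\[
V=\{p\in H^1(0,T):\ p(0)=0\}\,,\qquad X_L=H^1(0,L)\times L^2(0,L)\,.
\]
The norm of $V$ is $\|p'\|_{L^2(0,T)}$, and its elements are extended by zero to
$t<0$. A \emph{motion} on $(0,L)$ is a function
\[
w\in E_L=C([0,T];H^1(0,L))\cap C^1([0,T];L^2(0,L))
\]
with zero initial displacement and velocity, such that $w(x,\cdot)\in V$ for
every $x\in[0,L]$ and
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int_0^Lw_t\,\varphi\dd x
=-(I+\M)\int_0^Lw_x\,\varphi'\dd x
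\qquad\text{for every }\varphi\in H^1_0(0,L)\,.
\end{equation}
Motions form a linear space. If $w$ is a motion on $(0,L)$ then so is
$w(L-x,t)$, and $w(x+h,t)$ is a motion on $(0,\ell)$ whenever $h\ge0$ and
$\ell+h\le L$. Let $R_L\subseteq X_L$ be the space of the final states
$(w(T),w_t(T))$ of the motions on $(0,L)$. We shall prove that
\begin{equation}\label{eq:claim}
R_L=X_L\qquad\text{when }0<L<T\,.
\end{equation}

The theorem follows from~\eqref{eq:claim} by a reflection. Extend $\xi$ and
$\eta$ by zero to $(0,2\pi)$. Since $\xi(\pi)=0$, this gives an element of
$X_{2\pi}$. Since $2\pi<T$, it is the final state of a motion $W$ on $(0,2\pi)$.
Then
\[
w(x,t)=W(x,t)-W(2\pi-x,t)
\]
is a motion on $(0,\pi)$ with final state $(\xi,\eta)$, and $w(\pi,t)=0$. The
function $f=w(0,\cdot)$ belongs to $V$ and $f(T)=\xi(0)=0$. Hence
$f\in H^1_0(0,T)$. Taking $\varphi=\sin nx$ in~\eqref{eq:weak} and integrating
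by parts we get~\eqref{eq:modes}. So $w$ is the solution of~\eqref{eq:system}
with the control $f$, as required.

\subsection{The proof that $R_L=X_L$ when $L<T$}

There are three steps. We construct travelling waves, we use them to show that
$R_L$ is closed with finite codimension, and we show by translation that $R_L$
is dense. Two textbook facts on compact operators are used:
\begin{itemize}
\item if $C$ is a compact operator in a Hilbert space, then the range of $I+C$
is closed and has finite codimension (\cite[Theorem~6.6]{Brezis});
\item if $k\in L^2(0,T)$, then $p\mapsto k*p$ is compact in $L^2(0,T)$, being a
Hilbert--Schmidt operator. It is then compact in $V$ as well, because
$(k*p)'=k*p'$ for $p\in V$.
\end{itemize}

\paragraph{Step 1: travelling waves}
We first take a square root of $(I+\M)^{-1}$. Let $b_j=\binom{-1/2}{j}$ and let
$M^{*j}$ be the $j$-th convolution power of $M$. We have $|b_j|\le1$ and
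$|M^{*j}(t)|\le\|M\|_\infty^j\,t^{j-1}/(j-1)!$. So the series in
\[
q=\sum_{j\ge1}b_jM^{*j}=-\tfrac12M+M*\sum_{j\ge1}b_{j+1}M^{*j}
\]
converge uniformly. The last expression shows that $q\in H^1(0,T)$, since
$(M*\rho)'=M(0)\rho+M'*\rho$ for continuous $\rho$. Put
\[
Qp=p+q*p\,,\qquad a=q(0)\,,\qquad Kp=q'*p\,.
\]
The series $Q=\sum_{j\ge0}b_j\M^j$ converges absolutely in operator norm in
$L^2(0,T)$. Thus the power series identity $(1+z)\big(\sum b_jz^j\big)^2=1$ gives
$(I+\M)Q^2=I$. The operator $K$ is compact in $V$, and an integration by parts
gives
\begin{equation}\label{eq:Q}
Qp'=p'+ap+Kp\,,\qquad p\in V\,.
\end{equation}

For $p\in V$, $x\in[0,L]$ and $t\in[0,T]$ we define
\begin{equation}\label{eq:wave}
u_p(x,t)=\sum_{j\ge0}m_j(x)\,(K^jp)(t-x)\,,\qquad
m_j(x)=e^{-ax}\,\frac{(-x)^j}{j!}\,.
\end{equation}
We claim that $u=u_p$ is a motion on $(0,L)$. The map $p\mapsto p(t-x)$ is
bounded from $V$ to $E_L$ (translations are continuous in $L^2$) and, for each
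fixed $x$, from $V$ to $V$. Moreover
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\|m_j\|_{C^1[0,L]}\,\|K\|^j<+\infty\,.
\end{equation}
So~\eqref{eq:wave} converges in $E_L$ and, for each fixed $x$, in $V$. Every term
vanishes for $t\le x$, so the initial conditions are zero.

Now we differentiate termwise. We have $m_j'=-am_j-m_{j-1}$, where $m_{-1}=0$,
and $K$ commutes with time delays. Together with~\eqref{eq:Q}, this yields
\[
u_x=-u_t-au-Ku=-Qu_t\,.
\]
Hence, for $\varphi\in H^1_0(0,L)$,
\[
\int_0^Lu_t\,\varphi\dd x=-Q^{-1}\int_0^Lu_x\,\varphi\dd x
=Q^{-1}\int_0^Lu\,\varphi'\dd x\,.
\]
The last integral is a $C^1$ function of $t$ which vanishes at $t=0$. On such
functions the convolution operator $Q^{-1}=(I+\M)Q$ commutes with the
derivative. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\int_0^Lu_t\,\varphi\dd x
=Q^{-1}\int_0^Lu_t\,\varphi'\dd x=-Q^{-2}\int_0^Lu_x\,\varphi'\dd x\,.
\]
This is~\eqref{eq:weak}, because $Q^{-2}=I+\M$.

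\paragraph{Step 2: $R_L$ is closed and has finite codimension when $L<T$}
We send one wave from each end. For $p,r\in V$ let $\Lambda(p,r)\in R_L$ be the
final state of the motion
\[
u_p(x,t)+u_r(L-x,t)\,.
\]
Let $\Lambda_0(p,r)$ be the contribution of the terms with $j=0$
in~\eqref{eq:wave}. Every other term contains the compact factor $K$, and
by~\eqref{eq:sum} their series converges in operator norm. So
$\Lambda-\Lambda_0$ is compact from $V\times V$ to $X_L$.

The operator $\Lambda_0$ is explicit. With
\begin{equation}\label{eq:phipsi}
\phi(x)=e^{-ax}p(T-x)\,,\qquad \psi(x)=e^{-a(L-x)}r(T-L+x)
\end{equation}
we have
\[
\Lambda_0(p,r)=\big(\phi+\psi\,,\ \psi'-\phi'-a(\phi+\psi)\big)\,.
\]
Given $(\xi,\eta)\in X_L$, this pair is equal to $(\xi,\eta)$ if we choose
\[
\phi=\frac{\xi-\theta}2\,,\qquad\psi=\frac{\xi+\theta}2\,,\qquad
\theta(x)=\int_0^x\big(\eta(y)+a\xi(y)\big)\dd y\,.
\]
With this choice, \eqref{eq:phipsi} prescribes $p$ and $r$ as $H^1$ functions on
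$[T-L,T]$. Since $T-L>0$, we can continue them linearly on $[0,T-L]$ so that
$p(0)=r(0)=0$. In this way we get a bounded linear operator
$S:X_L\to V\times V$ such that $\Lambda_0S=I$.

It follows that $\Lambda S=I+(\Lambda-\Lambda_0)S$ has a closed range of finite
codimension. The space $R_L$ contains this range, so it is the sum of this range
and of a finite dimensional space. Hence $R_L$ too is closed and has finite
codimension.

\paragraph{Step 3: $R_L$ is dense when $L<T$}
Let $\mu$ be a continuous linear functional on $X_L$ which vanishes on $R_L$. We
must prove that $\mu=0$. Fix $\varepsilon>0$ such that $L+\varepsilon<T$. For
$0\le h\le\varepsilon$ we define a continuous linear functional on
$X_{L+\varepsilon}$ by
\[
\mu_h(z)=\mu\big(z(\cdot+h)|_{(0,L)}\big)\,.
\]
If $w$ is a motion on $(0,L+\varepsilon)$ then $w(x+h,t)$ is a motion on $(0,L)$.
So every $\mu_h$ vanishes on $R_{L+\varepsilon}$, and this space has finite
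codimension by Step~2. Consequently the $\mu_h$ are linearly dependent:
\[
c_1\mu_{h_1}+\dots+c_N\mu_{h_N}=0\,,\qquad h_1<\dots<h_N\,,\quad c_N\ne0\,.
\]
We apply this relation to $z(x)=e^{\lambda x}v$, where $\lambda\in\mathbb R$ and
$v\in\mathbb R^2$. The result is
\[
\big(c_1e^{\lambda h_1}+\dots+c_Ne^{\lambda h_N}\big)\,
\mu\big(e^{\lambda x}v\big)=0\,.
\]
The first factor is not zero for large $\lambda$. Therefore the everywhere
convergent power series
\[
\mu\big(e^{\lambda x}v\big)=\sum_{n\ge0}\frac{\lambda^n}{n!}\,\mu(x^nv)
\]
vanishes for large $\lambda$, and all its coefficients are zero. Thus $\mu$
vanishes on the pairs of polynomials. These are dense in $X_L$, so $\mu=0$.

Being closed and dense, $R_L$ is equal to $X_L$. We have
established~\eqref{eq:claim}, and with it Theorem~\ref{thm:main}.
\hfill$\square$

\medskip

\noindent{\bf Remark:}
The two complements noted in~\cite{PT} also follow, under the assumptions of
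Theorem~\ref{thm:main}. First, $g=f'$ has mean zero. So every target in
$H^1_0(0,\pi)\times L^2(0,\pi)$ is reached by the cascade of an integrator with
system~\eqref{eq:system}, using square integrable inputs $g$ of mean zero.

Second, the steering control of minimal norm in $H^1_0(0,T)$ depends linearly and
continuously on the target. Indeed, by~\eqref{eq:modes} each $w_n(T)$ and
$w_n'(T)$ is a continuous linear functional of $f$. So the controls in
$H^1_0(0,T)$ which steer to $(0,0)$ form a closed subspace, and the control of
minimal norm is the unique steering control orthogonal to it. The map from the
target to this control is linear and has a closed graph, hence it is bounded.

\begin{thebibliography}{99}

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial
Differential Equations}, Springer, New York, 2011.

\bibitem{EZ} S. Ervedoza, E. Zuazua, A systematic method for building smooth
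controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} {\bf 14}
(2010), 1375--1401.

\bibitem{Kim} J.U. Kim, Control of a second-order integro-differential equation,
\emph{SIAM J. Control Optim.} {\bf 31} (1993), 101--110.

\bibitem{Book} L. Pandolfi, \emph{Distributed Systems with Persistent Memory:
Control and Moment Problems}, Springer, Cham, 2014.

\bibitem{Cosine} L. Pandolfi, Cosine operator and controllability of the wave
equation with memory revisited, arXiv:1407.3706.

\bibitem{Smooth} L. Pandolfi, Controllability and lack of controllability with
smooth controls in viscoelasticity via moment methods, arXiv:1709.04414.

\bibitem{Survey} L. Pandolfi, Linear systems with persistent memory: an overview
of the bibliography on controllability, arXiv:1804.01865.

\bibitem{PT} L. Pandolfi, D. Triulzi, Regularity of the steering control for
systems with persistent memory, \emph{Appl. Math. Lett.} {\bf 51} (2016), 34--40;
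arXiv:1505.07032.

\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and
Applications}, Birkh\"auser, Basel, 1993.

\bibitem{Russell} D.L. Russell, A unified boundary controllability theory for
hyperbolic and parabolic partial differential equations, \emph{Stud. Appl. Math.}
{\bf 52} (1973), 189--211.

\end{thebibliography}

\end{document}
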